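# A Stretched-Exponential Lower Bound for Distributed Cooperative Caching with Discrete Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

Avrachenkov, Goseling and Serbetci proposed to fill the caches of a cellular network by best response dynamics. They gave a polynomial convergence bound for base stations that lie on a square lattice of spacing $d$ and cover discs of radius $r$. The constant in that bound depends in an unspecified way on the resolution $\rho=r/d$.

We prove that this dependence cannot be made polynomial. Take caches of capacity one and two files whose popularity ratio is a sufficiently large constant. For every sufficiently large $\rho$ there is a lattice network of at most $\rho$ stations on which the dynamics, started with the more popular file everywhere, makes at least $2^{\rho^c}$ replacements before reaching an exact Nash equilibrium. Here $c>0$ is an absolute constant. The bound holds for round-robin updates under a suitable numbering of the stations, and with high probability for uniformly random updates.

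For two files and $N$ unit caches, no run makes more than $N\,2^{O(\rho^2\log\rho)}$ replacements. In this setting, therefore, only the exponent $c$ can be improved.

## 1 Introduction

Base stations with overlapping cells should avoid storing the same files. A simple way to coordinate them is to let each station in turn choose the content that is best given what its neighbours store. Avrachenkov, Goseling and Serbetci [1] identified this procedure as best response dynamics in a potential game. For $N$ stations on a lattice and $J$ files, they bound the number of round-robin updates by $\kappa_1^{-1}N^2J^{\kappa_2}$ [1, Theorem 6], where $\kappa_1$ depends on the lattice spacing $d$ and the radius $r$. They regard the lattice assumption as mild, because positions are in practice recorded in whole metres.

Our aim is to find out how much this assumption gives. For Max-Cut and congestion games, polynomially bounded integer data force polynomial convergence. The analogous improvement of [1] would be a bound polynomial in $N$ and $\rho=r/d$. We show that no such bound exists. Areas bounded by lattice circles can cancel almost exactly, and the remainders can drive a very long computation.

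Our contributions are the following.

- We construct a potential game that converges exponentially slowly although none of its nonzero pairwise interactions is small.
- We show that a polynomial number of discs, on a lattice of polynomial resolution, can adjust an area to exponential accuracy.
- We combine these to obtain $2^{\rho^c}$ replacements on at most $\rho$ stations, for unit caches and two files with a sufficiently large fixed popularity ratio (Theorem 4). The result covers both best response algorithms of [1] from their prescribed initial state: round-robin with a suitable numbering, and random order with high probability.
- We record that, for two files and unit caches, the numbering cannot be arbitrary and the dependence on $\rho$ is at most $2^{O(\rho^2\log\rho)}$.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 analyses the slow game, and Section 5 builds it from discs. Section 6 proves the complexity bounds, and Section 7 discusses their scope. An approximation lemma is proved in the appendix.

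## 2 Related work

Content placement in overlapping cells was studied by Shanmugam et al. [2] and by Błaszczyszyn and Giovanidis [3]. The game considered here is from [1] and was extended to video in [4]. We know of no earlier superpolynomial lower bound for it.

Slow convergence is well known for weighted local search [5] and congestion games [6]. Recent sparse examples are due to Michel and Scott [7], Kaznatcheev and Vazquez Alferez [8], and Heimann, Hoang and Hougardy [9]. These use weights of exponentially different sizes. Likewise, the planar lower bounds for 2-opt [10] and $k$-means [11] use gadgets at geometrically varying scales. Such constructions do not fit on a lattice of polynomial size. Our skeleton is a chain of hexagonal doubling gadgets, as in [8], but its pulses are regulated by handshakes, an idea from asynchronous circuits [12].

The closest precedent for exploiting cancellation is the smoothed lower bound for 3-FLIP in [7]. There, signed sums of random real weights produce exponentially small gains along a chosen sequence of moves. Here the data are small integers, only one player moves at a time, and the schedule may be random.

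Cancellation in sums of square roots has been studied by Qian and Wang [13], Iyer [14] and Korsky [15]. The approximation results for arbitrary targets in [14, 15] concern a fixed number of terms. We need a growing number of terms and a different function. Our proof uses the pigeonhole and Chebyshev arguments familiar from Borwein, Erdélyi and Kós [16], and the discretization argument of Ehlich and Zeller [17]. It ends with a greedy expansion over scales, as in [14].

## 3 Model and Problem Definition

We use the discrete placement model of [1]. The $N$ stations occupy distinct points of $d\mathbb Z^2$, each covers a disc of radius $r$, and the user is uniform in the covered region $\mathcal A$. We measure length in units of $r$. Station $u$ then covers a unit disc $D_u$ centred in $\rho^{-1}\mathbb Z^2$.

Except in Corollary 1, each cache holds $K=1$ file and there are $J=2$ files, with popularities $a_1\ge a_2>0$. Put $R=a_1/a_2$. Write $\sigma(u)=0$ if $u$ stores the first file and $\sigma(u)=1$ if it stores the second. The miss probability is proportional to

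$$
\Phi(\sigma)=R\,\Big|\mathcal A\setminus\bigcup_{\sigma(u)=0}D_u\Big|+\Big|\mathcal A\setminus\bigcup_{\sigma(u)=1}D_u\Big|. \tag{1}
$$

This is the potential of the game [1, Theorem 1]. An *update* of $u$ *flips* $\sigma(u)$ if that strictly lowers $\Phi$, and otherwise does nothing. A flip from 0 to 1 is a *rise*, and the opposite flip is a *fall*. A Nash equilibrium is a state in which no flip lowers $\Phi$.

Both best response algorithms of [1] start from $\sigma=0$. Round-Robin Best Response (RRBR) updates the stations cyclically in the order of their numbers. Random Order Best Response (ROBR) updates an independent uniformly random station at each step. We run both until an equilibrium is reached.

**Problem 1.** For fixed $R$, is the number of flips bounded by a polynomial in $N$ and $\rho$?

## 4 Token Game Formulation

In this section we define an abstract game and prove that it converges slowly. Fix $k=251$ and an integer $n>10$.

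The *skeleton* is a directed graph whose vertices are called *nodes*. Its level $i$, for $0\le i<n$, consists of the two paths

$$
x_i\to y_i\to z_i\to x_{i+1},\qquad x_i\to y_i'\to z_i'\to x_{i+1}.
$$

The three edges of either path have *depths* $3i$, $3i+1$ and $3i+2$.

Each edge $e=(u,v)$ receives $k$ *relays* $e_1,\dots,e_k$, and we put $e_0=u$ and $e_{k+1}=v$. *Link* $j$ joins $e_j$ to $e_{j+1}$, for $0\le j\le k$. The *direct link* joins $u$ to $v$. These $k+2$ links form the *ring* of $e$.

The players are the nodes and the relays, and each holds a bit. A link carries a *token* when its ends hold equal bits. Rings have odd length, so each carries an odd number of tokens. Level $i$ is in *conflict* if $\sigma(z_i)=\sigma(z_i')=1$.

Take positive parameters with $|w_e-w|\le w/100$, $\omega\le w/1000$ and $\Lambda_i\ge100w$. Put $\omega_e=\omega\,10^{-\mathrm{depth}(e)}$. The direct link of $e$ has weight $w_e$, and link $j$ has weight $w_e+\omega_e(2-j/k)$. Define

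$$
E(\sigma)=\sum_{\text{links with a token}}\text{weight}+\sum_{i<n}\Lambda_i\sigma(z_i)\sigma(z_i')+10\omega\,\sigma(x_0)-\sum_{i=1}^n\omega10^{1-3i}\sigma(x_i). \tag{2}
$$

Since $\mathbf 1\{a=b\}=2ab-a-b+1$ for bits, $E$ is a quadratic polynomial. Call a potential *admissible* if it arises from $E$ by adding a constant and changing each linear coefficient and each link coefficient by at most

$$
\omega10^{-3n}/(100k). \tag{3}
$$

A player lies on at most eight links, so these changes alter the effect of a flip by less than $\omega10^{-3n}/(10k)$. Every comparison below has a larger margin. The results of this section thus hold for all admissible potentials.

### 4.1 Structure of best responses

Define the *defect* of a state as

$$
\Delta=\#\text{tokens}-\#\text{rings}+5\,\#\text{conflicts}\ \ge 0.
$$

A state is *regular* if $\Delta=0$. It then has one token per ring and no conflict.

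**Lemma 1.**

(a) *An updated relay $e_j$ takes the bit opposite to that of $e_{j-1}$.*

(b) *The defect never increases. An updated member of a conflict flips, and this lowers the defect.*

(c) *In a regular state, an updated node $v$ flips if and only if all of the following hold: every ring through $v$ has its token on a link at $v$; the flip creates no conflict; and $\sigma(v)$ differs from the OR of the bits of its in-neighbours. For $x_0$ this OR is 0.*

*Proof.* (a) A flip of $e_j$ toggles the tokens on links $j-1$ and $j$. The former is heavier by $\omega_e/k$.

(b) Suppose that a flip changes the number of tokens by $t$. Apart from the conflict terms, it changes $E$ by $tw$, with an error below $w/2$. A flip of $z_i$ or $z_i'$ has $|t|\le4$. Hence creating a conflict is never improving, while removing one is improving and lowers $\Delta$. Every other improving flip has $t\le0$.

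(c) If one of the first two conditions fails, the flip would increase $\Delta$. Otherwise, in each ring through $v$, it moves the token to the other link at $v$. Let $\omega'$ be the value of $\omega_e$ on the edges entering $v$, with $\omega'=10\omega$ for $x_0$. The outgoing rings change $E$ by at most $4\omega'/10$.

The incoming rings and the linear term of $v$ in (2) contribute a constant plus $\omega'\,\mathbf 1\{\sigma(v)\ne\mathrm{OR}\}$. For a node with two in-neighbours this follows from the identity

$$
\mathbf 1\{x\ne z\}+\mathbf 1\{x\ne z'\}-x=\mathbf 1\{x\ne z\vee z'\},
$$

valid for bits with $zz'=0$. This contribution decides the sign of the change. ∎

Thus a flip of a node sends a token along the relays to its successor. Once the first relay has moved, the node must wait until the successor responds.

### 4.2 Structure of regular equilibria

Next we show that this waiting cannot cause a deadlock.

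**Lemma 2.** *In a regular equilibrium every node holds 0.*

*Proof.* By Lemma 1(a), each token lies on link $k$ or on the direct link. It is therefore always at the head of its edge. It is also at the tail exactly when the two ends hold equal bits, and we then call the edge *settled*.

We show by downward induction that the edges leaving $x_i$ are settled. This is vacuous for $x_n$. Suppose it holds for $x_{i+1}$. Lemma 1(c) gives $\sigma(x_{i+1})=\sigma(z_i)\vee\sigma(z_i')$. By symmetry assume $\sigma(z_i')=0$. Then $(z_i,x_{i+1})$ is settled, and applying Lemma 1(c) to $z_i$ and then to $y_i$ gives

$$
\sigma(x_{i+1})=\sigma(z_i)=\sigma(y_i)=\sigma(x_i).
$$

If this value is 0, the same argument applies to the primed path. If it is 1, then $\sigma(y_i')=1$, since otherwise $(y_i',z_i')$ would be settled and $y_i'$ would flip. In both cases the edges leaving $x_i$ are settled.

Finally, Lemma 1(c) gives $\sigma(x_0)=0$. The common value is therefore 0 on every level. ∎

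### 4.3 Convergence analysis

Consider a run from a regular state to an equilibrium. An edge $e=(u,v)$ *misses* a flip of $u$ if $u$ flips again before $e_1$ is next updated. Put $\chi_e=1$ if link 0 of $e$ initially carries a token, and $\chi_e=0$ otherwise.

**Lemma 3.** *Suppose that, for each edge $e=(u,v)$ entering $v$, the node $u$ rises at least $\nu_e$ times and $e$ misses at most $b_e$ of the first $2\nu_e$ flips of $u$. Then $v$ rises at least $\sum_e(\nu_e-b_e-\chi_e)$ times.*

*Proof.* Consider one of the first $\nu_e$ rises of $u$. At that moment $\sigma(e_1)=1$, provided that the preceding fall was not missed, or that there is no preceding fall and $\chi_e=0$. If the rise is also not missed, then $e_1$ falls before $u$ flips again. Each missed flip spoils at most one rise. Hence $e_1$ falls at least $\nu_e-b_e-\chi_e$ times.

When $e_1$ falls we have $\sigma(u)=1$. The direct link has no token, so $\sigma(v)=0$. The token now stays on links $1,\dots,k$ until $v$ flips, and meanwhile neither $u$ nor $e_1$ can flip. By Lemma 2, $u$ ends at 0, so $v$ must rise.

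During this wait, any second in-neighbour of $v$ holds 0, as there is no conflict. The first relay on its edge therefore cannot fall. So distinct falls, counted over all edges entering $v$, give distinct rises of $v$. ∎

Call the following sequence the *opening*: update $x_0$, and then update the relays ring by ring, each ring in the order $e_1,\dots,e_k$.

**Theorem 1.** *Start from $\sigma=0$ and use a round-robin order that begins with the opening. Then $x_n$ rises at least $2^n$ times.*

*Proof.* The node $x_0$ rises, since this removes four tokens. The relays then clear links $0,\dots,k-1$, so by parity one token remains in each ring. The state is now regular, all $\chi_e$ vanish, and all nodes except $x_0$ hold 0.

The node $x_0$ must eventually fall, and it cannot do so before $y_0$ and $y_0'$ have risen. Round-robin updates miss no flips. By Lemma 3, the lower bound on the number of rises doubles on each level. ∎

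For random updates we give the players independent Poisson clocks of rate one. The *front* consists of the nodes and relays of levels $0,\dots,9$, including $x_{10}$. Its size is an absolute constant.

**Theorem 2.** *There is an absolute constant $C$ with the following property. From any state in which the front holds only zeros, $x_n$ rises at least $(3/2)^n$ times with probability at least $n^{-C}$.*

*Proof.* We first reach a regular state. Condition on no player of the front being updated in $[0,T]$. This event has probability $e^{-O(T)}$. Let $\Delta'$ be the defect of the remaining levels. It is $O(n)$ initially and never increases.

Consider a ring of those levels with more than one token. With probability bounded below by a positive constant, during the next time unit its relays are updated once each, in order, and its two nodes are not updated. Some flip of its relays then lowers $\Delta'$. Similarly, each conflict is removed within a time unit with constant probability. Each ring or conflict contributes at most $k+5$ to $\Delta'$. Hence $\mathbb E\Delta'$ decays geometrically, and for some $T=O(\log n)$ we have $\Delta'(T)=0$ with probability at least $1/2$.

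With constant probability, the updates of the front during $[T,T+1]$ are exactly the opening restricted to the front. So with probability $n^{-O(1)}$ the state at time $T+1$ is regular, has $\sigma(x_0)=1$ and $\sigma(y_0)=\sigma(y_0')=0$, and has $\chi_e=0$ throughout the front. We count flips from this time on. As before, $y_0$ and $y_0'$ must rise.

Next we bound the misses. By Lemma 1(c), between two flips of a node $u\ne x_0$, the token of some incoming ring travels from the direct link through all $k$ relays. Let $e$ leave $u$. The probability that $k$ given clocks tick in a prescribed order before that of $e_1$ ticks is $2^{-k}$. Given the past, $e$ thus misses a flip of $u$ with probability at most $2^{1-k}$. The outcome is known by the next flip of $u$. By the strong Markov property, any $j$ specified flips are all missed with probability at most $2^{-250j}$. Therefore

$$
\Pr[\,e\text{ misses more than }\nu/25\text{ of the first }2\nu\text{ flips of }u\,]\le4^\nu2^{-10\nu}=2^{-8\nu}. \tag{4}
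$$

Put $\nu(y_0)=\nu(y_0')=1$. For later nodes put $\nu(v)=\sum_{u\to v}\lceil0.92\,\nu(u)\rceil$. Then $\nu(x_i)\ge(3/2)^i$ for $i\ge1$. Every tail $u\ne x_0$ of an edge on level $i$ satisfies

$$
\nu(u)\ge0.84\,(3/2)^i\ge(i+1)/2.
$$

Summing (4) over these edges, with $\nu=\nu(u)$, gives at most $6\sum_{i\ge0}2^{-4(i+1)}<1/2$.

Suppose that none of these events occurs. Outside the front we have $\nu(u)\ge25$, so $\chi_e\le\nu(u)/25$ everywhere. Lemma 3 and induction now show that every $v\ne x_0$ rises at least $\nu(v)$ times. ∎

## 5 Geographic Realization

In this section we turn the token game into a lattice network. Simply rounding the centres of the discs would cause errors far larger than (3). We correct these errors with long rows of additional discs.

### 5.1 Adjusting an area on the lattice

The correction rests on the following lemma, which is proved in Appendix A.

**Lemma 4.** *There are absolute constants $A$ and $L_0$ with the following property. Let $m\ge L_0$ and $G\ge m^A$ be integers, and put $W=16m^5$. Let $F(t)=\sum_{j\ge1}F_jt^{2j}$ have real coefficients, with $|F_j|\le4^j$ for all $j$ and $|F_j|\ge1/20$ for $j\le m$. Then there is a baseline list of integers $p_1,\dots,p_W\in[0,G/4]$ such that, for every real $y$ with $|y|\le2^{-L_0}$, some integers $p_1',\dots,p_W'\in[0,G/4]$ satisfy*

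$$
\Big|\sum_iF(p_i'/G)-\sum_iF(p_i/G)-y\Big|\le2^{2-m}.
$$

Fix a constant $B\ge\max(A+7,25)$ and put

$$
m=\lfloor\rho^{1/B}\rfloor,\qquad \eta=\sqrt{725}/\rho,\qquad G=\lfloor m^{-6}/\eta\rfloor,\qquad \gamma=G\eta\sim m^{-6}.
$$

Let $\zeta$ be a multiple of $\eta$ nearest to $\gamma^2/4$. From now on $o(1)$ refers to $\rho\to\infty$. Note that $G\ge m^A$ for large $\rho$.

In Cartesian coordinates $(X,Y)$, a *wall* is a row of unit discs numbered $0,\dots,2I$, where $2I\gamma\le1$. Disc $i$ has centre

$$
(X_0+i\gamma,\ Y_0)\quad(i\text{ even}),\qquad (X_0+(i+t_i)\gamma,\ Y_0+\zeta)\quad(i\text{ odd}).
$$

The *shifts* $t_i$ are multiples of $1/G$ in $[0,1/4]$. All centres lie in $(X_0,Y_0)+\eta\mathbb Z^2$.

**Lemma 5.** *For large $\rho$, each disc of a wall has a region of positive area near its top point that no other disc of the wall covers. Changing $t_i$ changes the union of the discs only within $O(\gamma)$ of the top and bottom points of disc $i$. The area covered on the bottom side is a constant plus $\gamma^3\sum_iF(t_i)$, where $F$ satisfies the hypotheses of Lemma 4.*

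*Proof.* Consecutive centres have a horizontal gap $\alpha\ge3\gamma/4$. Their circles cross at abscissae within $\zeta/\alpha\le(1/3+o(1))\gamma$ of the midpoint of the two centres. Successive midpoints are at least $3\gamma/4$ apart. The crossings therefore occur in order, both above and below. Two translates of a semicircle cross at most once, so the upper and lower boundaries each consist of one arc from every disc. This proves the first two claims. It also shows that the effects of different shifts add.

The lower crossing has height $Y_0+\zeta/2-\psi(\alpha)$, where

$$
\psi(\alpha)=(1+\zeta^2/\alpha^2)^{-1/2}\big(1-(\alpha^2+\zeta^2)/4\big)^{1/2}.
$$

When a lower arc moves to the right, the area changes at a rate equal to the height of its right end minus that of its left end. We may thus define the even function $F$ by $F(0)=0$ and

$$
F'(t)=\gamma^{-2}\big[\psi(\gamma(1+t))-\psi(\gamma(1-t))\big].
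$$

This function is holomorphic for $|t|\le1-1/m$. For such $t$ and $\alpha=\gamma(1\pm t)$,

$$
\psi(\alpha)=1-\frac{\zeta^2}{2\alpha^2}-\frac{\alpha^2}{8}+O(\gamma^4m^4).
$$

Substituting $\zeta=\gamma^2/4+O(\eta)$ and integrating gives

$$
F(t)=\frac{t^2}{16(1-t^2)}-\frac{t^2}{4}+O(\gamma^2m^4+m^2\eta/\gamma^2).
$$

The error is $o(1)$. Cauchy's estimate on $|t|=1-1/m$ gives $F_1=-3/16+o(1)$ and, uniformly for $2\le j\le m$, $F_j=1/16+o(1)$. Finally, $|F|\le1$ on $|t|=1/2$, so $|F_j|\le4^j$ for all $j$. ∎

### 5.2 Construction of the network

**Theorem 3.** *There is an absolute constant $R_0$ such that the following holds for $R\ge R_0$ and $\rho$ sufficiently large in terms of $R$ and $B$. Put $n=\lfloor m/20\rfloor$. There is a lattice network of $O(m^7)$ stations and diameter $O(m)$, consisting of the players of the token game and further stations called anchors and masks, in which:*

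(a) *every anchor strictly prefers the first file in every state;*

(b) *if all anchors store the first file, every mask strictly prefers the second;*

(c) *if moreover all masks store the second file, $\Phi$ is an admissible potential for the players.*

*Proof.* We choose small constants $\theta,H,\tau^*,\delta,\xi$ in this order, each sufficiently small in terms of the earlier ones, and then $R_0$. None of them depends on $R$, $B$ or $\rho$.

**Step 1: the layout.** In units of $1/\sqrt{725}$, place

$$
x_i=(150i,0),\qquad y_i=x_i+(46,28),\qquad z_i=x_i+(98,14).
$$

Obtain the primed nodes by reflection in the horizontal axis. Every edge then has length 2 in our original units.

Give each edge a frame $(X,Y)$ in which its ends are $(\pm1,0)$ and the $Y$-axis points away from the horizontal axis of the layout. Its *foot* is $(0,0)$, its *top* is $(0,2)$, and its *site* is the unit disc centred at $(0,1)$. In layout units these are:

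| Edge | Foot | Centre of site | Top |
|---|---|---|---|
| $x_0y_0$ | $(23,14)$ | $(9,37)$ | $(-5,60)$ |
| $y_0z_0$ | $(72,21)$ | $(79,47)$ | $(86,73)$ |
| $z_0x_1$ | $(124,7)$ | $(131,33)$ | $(138,59)$ |

All other edges are reflections and translates of these. The closed discs have three properties.

1. Node discs are disjoint, except that the ends of an edge touch and $z_i,z_i'$ overlap. The smallest other squared distance between nodes is $3136>4\cdot725$.
2. A foot lies only in the two node discs and the site of its own edge. A top lies only in its own site. The smallest squared distance to any other centre is $925>725$.
3. The midpoint of $z_iz_i'$ lies in no site. Its squared distance to a site centre is at least $2178$.

On the circle of each node $u$, choose a point $P_u$ that lies in no other node disc or site, and whose antipode lies on no other circle of the layout. Near a foot, all but finitely many points of the circle with $Y<0$ qualify.

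Mark the feet, the tops, the midpoints in property 3, and the points $P_u$ with their antipodes. By periodicity we can choose these points and $\theta$ so that each circle of the layout either passes through a given marked point or stays $3\theta$ away from it.

Now contract the node positions by the factor $1-\delta$, translating each frame with the midpoint of its edge. The ends of each edge overlap in a small lens, whose area we call $2w$. Every disc placed below is within $\theta$ of a node disc or a site. The exclusions above therefore remain valid on the $\theta$-neighbourhoods of the marked points.

**Step 2: masks.** Work in the frame of $e=(u,v)$. The line $Y=H$ has a gap $(-g,g)$ between $D_u$ and $D_v$, where

$$
g=1-\delta-\sqrt{1-H^2}.
$$

The axes of the frame are parallel to integer vectors of squared length 725. Hence $\rho^{-1}\mathbb Z^2$ contains a square lattice of spacing $\eta$ aligned with the frame.

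On this lattice place a wall whose centres run along $[-2g,2g]\times\{1+H\}$, up to $o(1)$. Let its shifts repeat the baseline $p_1/G,\dots,p_W/G$ of Lemma 4 periodically. Its discs are the masks of $e$.

Up to an $o(1)$ change of boundary, the wall covers the set $S_e$ of points within distance 1 of that segment. The flat lower side of $S_e$ is $I_e=[-2g,2g]\times\{H\}$. Let $U$ be the union of all masks of all edges.

**Step 3: relays.** Divide $[-g,g]$ equally by points $b_0<\dots<b_k$, and let $\tau\in[0,\tau^*]^{k+1}$. Relay $e_j$ is the unit disc, centred above $Y=H$, that cuts from this line the chord $[b_{j-1}-\tau_{j-1},\,b_j]$. For $j=k$, replace the right end by $b_k+\tau_k$. Call the part of a relay below the line its *cap*. The caps have depth $O(g^2)$, which is much less than $H$.

If the chord has half-length $\ell$, the relay has half-width at most $\ell+\sqrt{y(2-y)}$ at height $H+y$. Its part above the line therefore lies in the interior of $S_e$. Outside $U$, a relay is thus its cap, up to an $o(1)$ change of boundary.

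Consider the sequence formed by $D_u$, the $k$ caps, and $D_v$. At $\tau=0$, consecutive members meet only in the points $(b_j,H)$. For two caps this holds because each lies vertically below its chord. At either end, the steep tangent to the node circle separates the node disc from the shallow caps. Non-consecutive members are disjoint, apart from the lens $D_u\cap D_v$, which lies below all caps. This disjointness persists for small $\tau^*$.

The $j$-th consecutive overlap has area zero when $\tau_j=0$. When $\tau_j=\tau^*$, its area exceeds a positive constant, uniformly in the other coordinates and in small $\delta$. Take $\delta$ so small that $4w$ is below this constant and $100w\le\pi\theta^2$.

We now use the Poincaré–Miranda theorem [18]. It states that a continuous map from a cube to the space of the same dimension has a zero if its $j$-th coordinate has opposite signs on the two $j$-th faces, for every $j$. For large $\rho$ it yields a $\tau$ with

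$$
|(D_{e_j}\cap D_{e_{j+1}})\setminus U|=2w\qquad(0\le j\le k). \tag{5}
$$

By (5), every $\tau_j$ is bounded below by a positive constant. So $\tau$ ranges over a fixed compact set of positive vectors, and the margins used below are uniform in $\rho$.

Two consequences will be needed. First, outside $U$ no three player discs meet, and two meet only if they form a link or a pair $z_i,z_i'$. Second, for each link $j$ and each player of the ring, $I_e$ contains a *control interval* of constant length. A fixed neighbourhood of this interval lies in the two discs of that link, or in the disc of that player, and meets no other player disc.

**Step 4: covers.** The open player discs cover $I_e$ with a uniform margin. For small $\xi$, they therefore cover $S_e\cap\{Y\le H+2\xi\}$ with a uniform margin.

If $\sqrt{2\xi}<g$, the open unit discs centred on $[-3g,3g]\times\{1+H+\xi\}$ cover the compact set $S_e\cap\{Y\ge H+2\xi\}$. Choose finitely many of them that do so, and call them *covers*. The top point of a cover is higher than all masks and relays of its edge. With property 2, this gives each cover a region of constant area that lies in no other disc.

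**Step 5: guards.** For a relay $u$, let $P_u$ be its lowest point. For every player $u$, a fixed neighbourhood of $P_u$ now meets no disc other than $D_u$.

Add two *guards*, the translates of $D_u$ by $\pm\varepsilon_u$ along the tangent at $P_u$. They cover $D_u$ except for two cusps, at $P_u$ and at its antipode. Each cusp has diameter $O(\varepsilon_u)$ and area $\Theta(\varepsilon_u^3)$. Near $P_u$, each guard has a region of area $\Omega(\varepsilon_u)$ that lies in no other disc.

The anchors are the covers and the guards. Let $V_u$ be the part of $D_u$ that they leave uncovered. For small guard offsets, $V_u$ consists of one or both cusps and meets no other disc. Indeed, the antipodal cusp of a relay lies inside a cover. By the choice of $P_u$, the antipodal cusp of a node either avoids all other discs, or lies well inside another node disc or a site and hence inside an anchor.

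Let $\deg u$ be the number of links at $u$. The overlaps at $u$ are disjoint, so $2w\deg u\le|D_u\setminus U|\le\pi$. By continuity we can choose $\varepsilon_u=\Theta(R^{-1/3})$ with

$$
R|V_u|-|D_u\setminus U|=-w\deg u. \tag{6}
$$

Take $R_0$ so large that the offsets are small enough for the preceding claims, and that every anchor has an exclusive area greater than $2\pi/R$. This gives (a).

The guards of $u$ cover all points lying deeper than $\varepsilon_u$ inside $D_u$. By Step 4, for large $R_0$ the anchors cover a fixed neighbourhood of every $S_e$. A mask therefore gains nothing from the first file. By Lemma 5, it has a region near its top that no other mask covers. No player reaches that region, since the tops of the relays are lower by a constant. This gives (b).

**Step 6: rounding and correction.** The masks already lie on the lattice. Move all other centres to nearest lattice points. For large $\rho$, the centres stay distinct and the separation and covering properties above persist, since they hold with margins independent of $\rho$. Equations (5) and (6) acquire errors $O(R/\rho)$.

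Suppose that anchors and masks store their preferred files. Inclusion–exclusion in (1) gives

$$
\Phi=\text{const}+\sum_u\big(R|V_u|-|D_u\setminus U|\big)\sigma(u)+\sum_{\{u,v\}}|(D_u\cap D_v)\setminus U|\,\sigma(u)\sigma(v), \tag{7}
$$

where the sums run over players. For $e=(u,v)$ define $w_e=|D_u\cap D_v|/2$. Put $\Lambda_i=|(D_{z_i}\cap D_{z_i'})\setminus U|\ge\pi\theta^2$ and $\omega=\gamma^4$. These parameters meet the conditions of Section 4.

The coefficients of the direct links and conflicts in (7) equal those of $E$. All other nonconstant coefficients differ by $O(R/\rho+\gamma^4)=o(\gamma^3)$.

A period of a wall has length $2W\gamma=O(1/m)$, so every control interval contains the bottom arcs of a full period. By Lemmas 4 and 5, changing the shifts in that period adjusts the covered area there by any prescribed amount of size $o(\gamma^3)$, with error at most $4\gamma^32^{-m}$.

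First correct each link coefficient on its control interval. This changes the linear coefficients by $o(\gamma^3)$. Then correct each linear coefficient on a control interval of its player, which affects no other nonconstant coefficient. The changes on the upper sides of the walls meet no player, and (a) and (b) hold for all shifts.

Since $10^{-3n}\ge2^{-m/2}$, the remaining errors are smaller than (3). This proves (c). There are $O(n)$ walls of $O(1/\gamma)$ masks and $O(n)$ other stations, so the total is $O(m^7)$. ∎

## 6 Complexity Analysis

In this section we answer Problem 1 in the negative and then examine how tight the answer is.

### 6.1 The lower bound

**Theorem 4.** *There are absolute constants $c>0$ and $R_0$ with the following property. Let $K=1$, $J=2$ and $a_1/a_2=R\ge R_0$. For every sufficiently large real $\rho$, depending on $R$, there is a network of at most $\rho$ stations, at distinct points of $\mathbb Z^2\cap[0,\rho^2]^2$ and with coverage radius $\rho$, such that, starting with the more popular file in every cache:*

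(i) *for a suitable numbering, RRBR makes at least $2^{\rho^c}$ flips before it reaches a Nash equilibrium;*

(ii) *with probability at least $1-2^{-\rho^c}$, so does ROBR.*

*Proof.* Consider the network of Theorem 3. Its anchors never flip. Each mask flips at its first update and never again.

For (i), number the masks first, then the players as in Theorem 1, and then the anchors. There are at least $2^n$ flips.

For (ii), generate the uniform random order by independent Poisson clocks. With probability at least $1/2$, all masks have been updated by some time $T_1=O(\log m)$. Independently, with probability $m^{-O(1)}$, no player of the front has been updated by then. Theorem 2 now gives at least $(3/2)^n$ flips with overall probability at least $m^{-C'}$. Here $C'$ is an absolute integer, independent of $B$ and $R$.

Take $m^{C'+1}$ disjoint lattice translates of the network. They evolve independently, so the probability that all of them fail is at most $e^{-m}$. Statement (i) is unaffected.

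Fix $B\ge\max(A+7,25,C'+9)$. There are then $O(m^{C'+8})\le\rho$ stations. In lattice units they fit in a square of side $O(\rho m^{C'+2})\le\rho^2$. Both statements follow with $c=1/(2B)$. ∎

In particular, the factor $\kappa_1^{-1}J^{\kappa_2}$ in [1, Theorem 6] must be at least $2^{\rho^c}/\rho^2$ for these popularities. When $\rho$ and $R$ are integers, the instance has polynomial size even in unary notation. So neither algorithm reaches an equilibrium in pseudo-polynomial time.

**Corollary 1.** *Theorem 4 holds for every capacity $K$ if $J=K+1$, $a_K/a_{K+1}=R\ge R_0$, and all caches start with the $K$ most popular files.*

*Proof.* Each cache omits one file. Anchors always omit file $K+1$, and masks store it from their first update on. For a player $u$, a file $j\le K$ has marginal value $a_j|V_u|$. Its best response therefore compares file $K+1$ with the value $a_K|V_u|$, exactly as in the two-file game. ∎

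### 6.2 Limits of the lower bound

The next two observations use standard arguments. The first shows that Theorem 4(i) cannot hold for every numbering.

**Proposition 1.** *For $K=1$ and $J=2$, every network has a numbering under which RRBR reaches a global optimum in its first round.*

*Proof.* Coverage is submodular, so $\Phi$ is a supermodular function of $S=\{u:\sigma(u)=1\}$. Let $S^*$ be a smallest minimizer. For $u\in S^*$ and $S\subseteq S^*\setminus\{u\}$,

$$
\Phi(S\cup\{u\})-\Phi(S)\le\Phi(S^*)-\Phi(S^*\setminus\{u\})<0.
$$

It suffices to number the members of $S^*$ first. ∎

The second uses the determinant bound familiar from threshold logic [19].

**Proposition 2.** *Let $K=1$, $J=2$ and $\rho\ge2$. For any lattice network, popularities, initial state and schedule, there are at most $N\,2^{O(\rho^2\log\rho)}$ flips.*

*Proof.* Only $O(\rho)$ circles centred at lattice points meet a given lattice square. They divide it into $Q=O(\rho^2)$ pieces, and every disc is a union of lattice translates of these pieces.

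For each piece and each file, count the translates on which the file is available. This gives a vector $\mathbf v(\sigma)\in\mathbb Z^{2Q}$ with entries $O(N\rho^2)$. A flip changes each entry by $O(\rho^2)$.

The hit probability is linear in $\mathbf v$. Hence the finite system $\langle\lambda,\mathbf v(\sigma')-\mathbf v(\sigma)\rangle\ge1$, taken over all improving flips, is feasible. By Cramer's rule it has a solution with entries at most

$$
(2Q)!\,O(\rho^2)^{2Q}=2^{O(\rho^2\log\rho)}
$$

in absolute value. Each flip raises $\langle\lambda,\mathbf v\rangle$ by at least one, and the range of this quantity has length $N\,2^{O(\rho^2\log\rho)}$. ∎

## 7 Discussion and Conclusion

For two sufficiently unequal files and unit caches, the worst-case number of replacements per station is $2^{\rho^{\Theta(1)}}$. Discrete placement thus gives polynomial convergence at a fixed resolution, but not at a resolution polynomial in the size of the network. Randomizing the order of the updates does not remove this obstruction.

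The result is asymptotic. We have not evaluated $c$ or $R_0$, and we make no claim about the networks simulated in [1]. It also concerns exact equilibria: as noted in [1], there can be at most $1/\epsilon$ improvements of size $\epsilon$. Finally, Lemma 4 uses the pigeonhole principle, so we have no efficient procedure for writing the networks down.

It remains open whether the same bound holds for a large Zipf catalog with exponent near one. It is also open whether some other algorithm finds an equilibrium in time polynomial in $N$ and $\rho$.

## Appendix A: Proof of Lemma 4

We use two inequalities of the Markov brothers [20]. Suppose a real polynomial of degree at most $D$ is bounded by 1 in absolute value on $[-1,1]$. Then its derivative is bounded by $D^2$ there, and its coefficient of $x^j$ is at most $D^j/j!$ in absolute value. Logarithms are to base 2.

We first produce a number at each dyadic scale.

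**Lemma 6.** *Under the hypotheses of Lemma 4, for each integer $L\in[L_0,m]$ there are integers $c_i$ with $\sum|c_i|\le L^4$, and integers $n_i\in[0,G/4]$, such that*

$$
2^{-L}<\sum_ic_iF(n_i/G)\le4\cdot2^{-L}.
$$

*Proof.* Fix $\kappa\in(0,1/4)$ with $600^{4\kappa}(e/(4\kappa))^{8\kappa}<2$. Put $A=5+2/\kappa$ and let $L_0$ be a sufficiently large integer. Write

$$
s=2^{-L},\qquad q=\lfloor\kappa L/\log L\rfloor\ge2,\qquad b=2q^2.
$$

*Vanishing moments.* On $\{0,\dots,b\}^b$, the map $c\mapsto(\sum_{i=1}^bc_ii^{2j})_{0\le j<q}$ takes at most $(b+1)^{q(q+1)}<(b+1)^b$ values. Subtracting two vectors with the same image gives a nonzero integer vector $c$ whose moments in this range vanish. It satisfies $\sum|c_i|\le b^2\le L^4$.

Let $M$ be its last nonzero index. Since $\sum c_i=0$, we have $2\le M\le b\le L^2$. Put

$$
\mu_j=\sum_ic_i(i/M)^{2j},\qquad f(v)=\sum_ic_iF(iv/M)=\sum_{j\ge q}F_j\mu_jv^{2j}.
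$$

The $j$-th term is at most $L^4(2v)^{2j}$ in absolute value. Let $P$ be the sum of the terms with $j\le L$. Then $|f-P|\le L^44^{-L}\le s$ on $[0,1/4]$.

*The function is not small everywhere.* We claim that

$$
\max_{[0,1/5]}|P|>3s. \tag{8}
$$

Put $\ell=\lceil3q\log L\rceil\le4\kappa L$. The Chebyshev polynomial $T_{2\ell}$ is bounded by 1 at the points $i/(M-1)$ with $i<M$, while

$$
T_{2\ell}\Big(\frac M{M-1}\Big)\ge\tfrac12(1+1/q)^{2\ell}\ge\tfrac12L^6.
$$

Hence $|\sum_ic_iT_{2\ell}(i/(M-1))|\ge L^6/2-L^4\ge1$. The absolute values of the coefficients of $T_{2\ell}$ sum to at most $6^\ell$, and $M/(M-1)\le2$. So $|\mu_j|\ge24^{-\ell}$ for some $j$ with $1\le j\le\ell$.

If (8) failed, the coefficient inequality applied to the even polynomial $P(x/5)$ would give

$$
\tfrac1{20}\,600^{-4\kappa L}\le|F_j\mu_j|\,25^{-j}\le3s\,(eL/j)^{2j}\le3\cdot2^{-L}\big(e/(4\kappa)\big)^{8\kappa L}.
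$$

For large $L$ this contradicts the choice of $\kappa$.

*The function is small near zero.* Put $v_h=hM/G$. For $0\le h\le32L^2$ we have $2v_h\le L^{5-A}$. Since $2q\log L\ge\kappa L$,

$$
|f(v_h)|\le2L^4L^{2q(5-A)}\le2L^44^{-L}\le s.
$$

*The function cannot jump over the scale $s$.* Put $h^*=\lfloor G/(4M)\rfloor$, so that $1/5\le v_{h^*}\le1/4$. Let $h$ be the least integer in $[0,h^*]$ with $|f(v_h)|>s$, or $h^*$ if there is none. Then $h>32L^2$.

The polynomial $x\mapsto P(xM/G)$ has degree at most $2L$ and is bounded by $2s$ at $0,\dots,h-1$. Let $Z$ be its maximum modulus on $[0,h]$. By the derivative inequality, its derivative there is at most $8L^2Z/h\le Z/4$ in absolute value. Thus $Z\le2s+Z/4$, and so $Z\le3s$.

By (8), this forces $h<h^*$. Therefore $s<|f(v_h)|\le4s$. Take $n_i=ih$ for $i\le M$, and replace $c$ by $-c$ if necessary. ∎

*Proof of Lemma 4.* Let $\beta_L=\sum_ic_{L,i}F(n_{L,i}/G)$ be the numbers given by Lemma 6. Start with the remainder $y$. For $L=L_0,\dots,m$, subtract an integer multiple $d_L\beta_L$, obtained by rounding the quotient towards zero, so that the new remainder is smaller than $\beta_L$ in absolute value. Then $|d_L|\le8$ for every $L$, and the last remainder is at most $2^{2-m}$.

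For each pair $(L,i)$, let the baseline list contain $8|c_{L,i}|$ copies of $n_{L,i}$. This list does not depend on $y$. Let the second list contain $8|c_{L,i}|+d_Lc_{L,i}\ge0$ copies. Both lists have at most $16m^5$ entries, and we pad them with zeros to this length. Since $F(0)=0$, their sums differ by $\sum_Ld_L\beta_L$. ∎
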